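# Optimal Reweighting for $k$-Support and Cluster Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster norm and the spectral $k$-support norm are infima of quadratics indexed by a task covariance matrix. A problem regularized by either norm is therefore a ridge regression once the right covariance is known. We ask how many ridge regressions are needed when it is not. Let $\kappa=\min\{m/k,\,b/a\}$, where $m$ is the number of tasks and $a,b,k$ are the parameters of the norm. We give an accelerated reweighting method which reaches relative error $\varepsilon$ with $25\sqrt{\kappa/\varepsilon}$ ridge regressions for every nonnegative convex loss, smooth or not. This is optimal among deterministic methods, up to an absolute constant, when $\kappa\ge4$, $\varepsilon\ge1/(\kappa k^4)$ and there are at least as many features as tasks. For the spectral $k$-support norm, adapting the covariance improves the optimal rate from $1/T$ to $1/T^2$, but saves nothing at constant accuracy. For the trace norm at accuracy $m^{-4}$, of order $m^2$ ridge regressions are necessary.

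## 1 Introduction

We study regularization problems of the form
$$
J^*=\min_{W\in\mathbb R^{d\times m}}J(W),\qquad J(W)=\ell(W)+\tfrac12\|W\|_{\rm cl}^2, \tag{1}
$$
where $\ell$ is a convex loss and the regularizer is the cluster norm of Jacob et al. (2009),
$$
\|W\|_{\rm cl}^2=\inf_{\Sigma\in\mathcal S,\ \Sigma\succ0}\operatorname{tr}(W\Sigma^{-1}W^\top),\qquad
\mathcal S=\{\Sigma: aI\preceq\Sigma\preceq bI,\ \operatorname{tr}\Sigma=c\}. \tag{2}
$$
Here $0\le a<b$ and $c=ma+(b-a)k$ with $k\in\{1,\dots,m\}$. McDonald et al. (2014) identified (2) with their box $\Theta$-norm of the singular values and computed its proximity operator. The choice $a=0$, $b=1$ gives the spectral version of the $k$-support norm of Argyriou et al. (2012), which for $k=1$ is the trace norm.

There are two common ways to solve (1). Proximal gradient methods have cheap steps, but the number of steps grows with the Lipschitz constant of $\nabla\ell$. Reweighting methods fix a covariance $\Sigma$, solve the resulting ridge regression, and update $\Sigma$. Examples are the alternating algorithm of Argyriou et al. (2008) and the iteratively reweighted least squares methods of Fornasier et al. (2011) and Mohan and Fazel (2012). Rates are known for particular schemes (Beck, 2015; Kümmerle et al., 2026), and weights acting on both sides of $W$ were proposed by Kümmerle and Sigl (2018).

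In this paper, we ask what the best use of formula (2) can achieve. *How many ridge regressions, with adaptively chosen covariances, does it take to solve (1)?* To our knowledge this question has not been considered.

Two known results give a point of reference. With a fixed scalar covariance, splitting methods have rate $1/T$ (He and Yuan, 2012). For the trace norm this means $O(\sqrt m/\varepsilon)$ ridge regressions. For the $\ell_1$-norm of a vector under linear constraints, reweighting lowers the count at constant accuracy to about $m^{1/3}$ (Ene and Vladu, 2019, building on Christiano et al., 2011). Since the norm and its proximity operator pass directly from vectors to matrices, one might expect the same gain for (2). We show that there is no gain in the dimension, and that there is instead a quadratic gain in the accuracy.

Writing $\kappa=\min\{m/k,b/a\}$, our contributions are the following.

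- We give a method which uses $O(\sqrt{\kappa/\varepsilon})$ ridge regressions. The bound has no logarithmic factor and does not depend on the data. Neither term of (1) needs to be smooth or strongly convex.
- We prove a matching lower bound for deterministic methods. It holds for least squares losses, even if a method may switch between task and feature covariances.
- For the spectral $k$-support norm, we show that scalar covariances need $\Theta(\sqrt\kappa/\varepsilon)$ ridge regressions at moderate accuracy, and that arbitrary covariances need about $m^2$ at high accuracy.

In Section 2, we define the model and state the main theorem. In Section 3, we study a modified proximity operator, and in Section 4, we use it to derive the algorithm. In Section 5, we prove the lower bounds, and in Section 6, we discuss what remains open. Two auxiliary results are proved in the appendix.

## 2 The Ridge Regression Model

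In this section, we record the properties of the norm that we need and make the question precise.

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|W\|_M^2=\operatorname{tr}(WMW^\top)$. Rescaling $\mathcal S$, or inserting a regularization parameter, amounts to rescaling the loss. We therefore take $b=1$ throughout. The dual norm is (McDonald et al., 2014)
$$
\|U\|_*^2=\max_{\Sigma\in\mathcal S}\|U\|_\Sigma^2=a\|U\|_F^2+(1-a)\sum_{i\le k}\sigma_i(U)^2. \tag{3}
$$
Every $\Sigma\in\mathcal S$ satisfies $\Sigma\preceq I$. Moreover $(c/m)I\in\mathcal S$ and $c/m\ge1/\kappa$. Hence
$$
\|W\|_F\le\|W\|_{\rm cl}\le\sqrt\kappa\,\|W\|_F,\qquad \|U\|_F\le\sqrt\kappa\,\|U\|_*. \tag{4}
$$

A *loss* is a closed proper convex function $\ell:\mathbb R^{d\times m}\to[0,\infty]$.

**Definition 2.1.** A *ridge regression* with covariance $M\succ0$ and center $Z$ returns
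$$
W=\arg\min_{W'}\Big\{\ell(W')+\tfrac12\|W'-Z\|_{M^{-1}}^2\Big\}
$$
together with $\ell(W)$. Consider deterministic algorithms which access the loss only through ridge regressions and, for every loss, output $\hat W$ with $J(\hat W)\le(1+\varepsilon)J^*$. We denote by $N(\varepsilon)$ the least worst-case number of ridge regressions used by such an algorithm.

Arithmetic is exact, and computations which do not involve the loss are not counted.

**Theorem 2.1.** *Let $0<\varepsilon\le1$ and $n=\lfloor k\kappa\rfloor$. Then $N(\varepsilon)\le25\sqrt{\kappa/\varepsilon}$. If $\kappa\ge4$ and $d\ge n$, then*
$$
N(\varepsilon)\ge c_0\min\Big\{\sqrt{\kappa/\varepsilon},\ (n^2/\varepsilon)^{1/3},\ n^2\Big\} \tag{5}
$$
*for an absolute constant $c_0>0$. In particular, $N(\varepsilon)$ is then of order $\sqrt{\kappa/\varepsilon}$ for all $\varepsilon\ge1/(\kappa k^4)$.*

The upper bound is proved in Section 4 and the lower bound in Section 5. The bound $O(\sqrt{b/(a\varepsilon)})$ is not new. It follows from the smoothness of the squared box norm (McDonald et al., 2016) and the method of Beck and Teboulle (2009). The substance of our upper bound is that it survives as $a\to0$.

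**Corollary 2.1.** *Consider the spectral $k$-support norm with $d\ge m\ge8k$.*

1. *If $\varepsilon\ge1/(mk^3)$, then $N(\varepsilon)$ is of order $\sqrt{m/(k\varepsilon)}$.*
2. *If $\varepsilon\ge1/\sqrt{mk^3}$ and covariances must be multiples of the identity, the optimal number of ridge regressions is of order $\sqrt{m/k}/\varepsilon$.*
3. *If $\varepsilon\le m^{-4}$, then $N(\varepsilon)$ is $\Omega(m^2)$ and $O(m^2\log(1/\varepsilon))$.*

**Proof.** Here $\kappa=m/k$ and $n=m$. Part 1 and the lower bound in part 3 follow from Theorem 2.1. Part 2 follows from Corollary 4.1 and Proposition 5.1 below. The upper bound in part 3 is Lemma A.2. ∎

For comparison with part 3, interior point methods minimize the trace norm over an affine set of $m\times m$ matrices in $O(\sqrt m\log(m/\varepsilon))$ Newton steps (Nesterov and Nemirovskii, 1994). Each step also minimizes a quadratic over the affine set, but with weights acting on both sides of $W$ at once. The one-sided form of (2) is therefore a real restriction.

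## 3 Proximity Operator with a Barrier

In this section, we describe how the covariance is updated. Given $C\in\mathbb R^{d\times m}$, $M\succ0$ and $\nu\ge0$, let
$$
\Sigma\in\arg\min_{\Sigma'\in\mathcal S}\Big\{\|C\|^2_{(\Sigma'+M)^{-1}}-\nu\log\det\Sigma'\Big\},\qquad Y=C(\Sigma+M)^{-1},\qquad X=Y\Sigma. \tag{6}
$$
Terms with a zero coefficient are omitted, here and below. Problem (6) is convex, has an $m\times m$ unknown, and does not involve the loss. For $M=\lambda I$ and $\nu=0$, the matrix $X$ is the proximity operator of $\frac\lambda2\|\cdot\|_{\rm cl}^2$ at $C$, as computed by McDonald et al. (2014).

By (3), every $\Sigma\in\mathcal S$ gives a quadratic lower bound on the squared dual norm, with curvature $\Sigma$. The next lemma shows that the barrier also gives an approximate quadratic lower bound on the squared primal norm, with curvature proportional to $\Sigma^{-1}$.

**Lemma 3.1.** *Let $\mu\ge0$ and $R>0$. Put $\nu=6\mu R^2/k$ if $\kappa=m/k$, and $\nu=0$ otherwise. If $\|V\|_{\rm cl}\le R$, then*
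$$
\langle Y,V\rangle-\tfrac12\langle X,Y\rangle+\tfrac\mu2\|V\|^2_{\Sigma^{-1}}\le\tfrac12\|V\|_{\rm cl}^2+\tfrac72\kappa\mu R^2. \tag{7}
$$

**Proof.** The gradient of the objective in (6) at $\Sigma$ is $-G$, where $G=Y^\top Y+\nu\Sigma^{-1}$. Hence $\Sigma$ maximizes $\langle G,\cdot\rangle$ over $\mathcal S$. Define
$$
s^2=\langle G,\Sigma\rangle=\langle X,Y\rangle+\nu m,\qquad D=\|V\|_{\rm cl}^2-2\langle Y,V\rangle+s^2 .
$$
Since $s\ge\|Y\|_*$, we have $D\ge(s-\|V\|_{\rm cl})^2$. Thus
$$
D\ge0,\qquad s^2\le2R^2+2D. \tag{8}
$$
If $\mu=0$, then (7) is the inequality $D\ge0$. If $\kappa\ne m/k$, then $\kappa=1/a$, and (7) follows from $D\ge0$ and $\|V\|^2_{\Sigma^{-1}}\le R^2/a$. We may therefore assume that $\nu>0$.

Let $\lambda$ be the $k$-th largest eigenvalue of $G$, and split $G-\lambda I=G_+-G_-$ into positive and negative parts. For $\Sigma'\in\mathcal S$,
$$
\langle G,\Sigma'\rangle=\lambda c+\operatorname{tr}G_+-a\operatorname{tr}G_--\langle G_+,I-\Sigma'\rangle-\langle G_-,\Sigma'-aI\rangle .
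$$
The last two inner products are nonnegative. They vanish at $aI+(1-a)P$, where $P$ projects onto $k$ leading eigenvectors of $G$, so they also vanish at the maximizer $\Sigma$. It follows that
$$
G_+(I-\Sigma)=0,\qquad \langle G,\Sigma-\Sigma'\rangle\ge\langle G_+,I-\Sigma'\rangle,\qquad s^2\ge k\lambda. \tag{9}
$$
Let $\Pi$ be the projection onto the range of $I-\Sigma$, and let $H=\Pi\Sigma^{-1}$. Then $G_+H=0$ and $H\preceq\Sigma^{-1}\preceq H+I$. Moreover $\nu H\preceq\Pi G\Pi\preceq\lambda I$.

Take a positive definite $\Sigma'\in\mathcal S$ and put $E=V-Y\Sigma'$. Expanding the square gives
$$
D':=\|V\|^2_{\Sigma'^{-1}}-2\langle Y,V\rangle+s^2=\|E\|^2_{\Sigma'^{-1}}+\nu\operatorname{tr}(\Sigma^{-1}\Sigma')+\langle G,\Sigma-\Sigma'\rangle. \tag{10}
$$
We bound the two parts of $V=E+Y\Sigma'$ by the terms on the right. First,
$$
\nu\|E\|_H^2\le\lambda\|E\|_F^2\le\lambda\|E\|^2_{\Sigma'^{-1}} .
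$$
Next, using $Y^\top Y\preceq\lambda I+G_+$, $G_+H=0$ and $0\preceq\Sigma'\preceq I$,
$$
\begin{aligned}
\nu\|Y\Sigma'\|_H^2&\le\nu\lambda\operatorname{tr}(H\Sigma'^2)+\nu\|G_+^{1/2}(I-\Sigma')H^{1/2}\|_F^2\\
&\le\lambda\nu\operatorname{tr}(\Sigma^{-1}\Sigma')+\lambda\langle G_+,I-\Sigma'\rangle .
\end{aligned}
$$
By (9) and (10), $\nu\|V\|_H^2\le2\lambda D'$. Taking the infimum over $\Sigma'$ gives $\nu\|V\|_H^2\le2\lambda D$. We also have $\nu\|V\|_H^2\le\lambda\|V\|_F^2\le\lambda R^2$. With (8) and (9), these bounds give
$$
k\nu\|V\|_H^2\le(2R^2+2D)\min\{2D,R^2\}\le6R^2D .
$$
Hence $\mu\|V\|_H^2\le D$, and so $\mu\|V\|^2_{\Sigma^{-1}}\le D+\mu R^2$. This implies (7), because $\nu m+\mu R^2\le7\kappa\mu R^2$. ∎

## 4 Accelerated Reweighting

In this section, we prove the upper bound. Acceleration normally uses curvature in a fixed norm, as in Chambolle and Pock (2011). Here the curvatures are $\Sigma_t$ and $\mu_t\Sigma_t^{-1}$, and we have no control over how $\Sigma_t$ changes between steps. We accumulate the two curvatures separately. By the inequality between arithmetic and harmonic means, variation in $\Sigma_t$ can then do no harm.

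The analysis uses an estimate sequence (Nesterov, 2004). The use of two proximal steps from a common primal-dual point resembles projective splitting (Eckstein and Svaiter, 2008).

---

**Algorithm 1.** Accelerated reweighting.

**Require:** $T$, $R$ and $\mu_1,\dots,\mu_T\ge0$. Set $B_0=\kappa^{-1/2}I$, $A_0=B_0^{-1}$, $\alpha_1=1$ and $V_1=\Lambda_1=0$.

For $t=1,\dots,T$:

1. Choose $M_t$ with $\alpha_tA_{t-1}^{-1}\preceq M_t\preceq B_{t-1}/\alpha_t$, for instance $M_t=B_{t-1}/\alpha_t$.
2. Let $W_t$ solve the ridge regression with covariance $M_t$ and center $V_t-\Lambda_tM_t$. Put $U_t=\Lambda_t+(W_t-V_t)M_t^{-1}$.
3. Obtain $\Sigma_t,Y_t,X_t$ from (6) with $C=V_t+\Lambda_tM_t$, $M=M_t$, and $\nu$ as in Lemma 3.1 for $\mu=\mu_t$.
4. Put $A_t=A_{t-1}+\alpha_t\mu_t\Sigma_t^{-1}$, $\ B_t=B_{t-1}+\alpha_t\Sigma_t$ and $\alpha_{t+1}=\alpha_t(1+\sqrt{\mu_t})$.
5. Put $V_{t+1}=\sum_{i\le t}\alpha_i(U_i-Y_i)A_t^{-1}$ and $\Lambda_{t+1}=\sum_{i\le t}\alpha_iW_iB_t^{-1}$.

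**Return** $\bar W=\frac1\omega\sum_t\alpha_tW_t$ and $\bar J=\frac1\omega\sum_t\alpha_t\ell(W_t)+\frac12\|\bar W\|_{\rm cl}^2$, where $\omega=\sum_{t\le T}\alpha_t$.

---

By convexity, $J(\bar W)\le\bar J$. We first check that Step 1 is possible. The argument is the standard proof of superadditivity of the matrix geometric mean (Ando, 1979).

**Lemma 4.1.** *For every $t\ge0$, $A_t\succeq\alpha_{t+1}^2B_t^{-1}$.*

**Proof.** We have
$$
\begin{pmatrix}A_t&\alpha_{t+1}I\\ \alpha_{t+1}I&B_t\end{pmatrix}
=\begin{pmatrix}B_0^{-1}&I\\ I&B_0\end{pmatrix}
+\sum_{i\le t}\alpha_i\begin{pmatrix}\mu_i\Sigma_i^{-1}&\sqrt{\mu_i}\,I\\ \sqrt{\mu_i}\,I&\Sigma_i\end{pmatrix}.
$$
Every term is positive semidefinite. The claim follows by taking the Schur complement. ∎

**Theorem 4.1.** *Let $W^*$ minimize $J$. If $\|W^*\|_{\rm cl}\le R$, or if all $\mu_t$ vanish, then*
$$
(\omega-\sqrt\kappa)(\bar J-J^*)\le2\sqrt\kappa\,J^*+\tfrac72\kappa R^2\sum_{t\le T}\alpha_t\mu_t. \tag{11}
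$$

**Proof.** If all $\mu_t$ vanish the algorithm does not use $R$, so we may assume $\|W^*\|_{\rm cl}\le R$ in both cases. Define $\phi_0(V,\Lambda)=\frac12\|V\|_{A_0}^2+\frac12\|\Lambda\|_{B_0}^2$ and $\phi_t=\phi_{t-1}+\alpha_t\psi_t$, where
$$
\psi_t(V,\Lambda)=\langle U_t,W_t-V\rangle-\langle W_t,\Lambda\rangle+\langle Y_t,V\rangle-\tfrac12\langle X_t,Y_t\rangle+\tfrac{\mu_t}2\|V\|^2_{\Sigma_t^{-1}}+\tfrac12\|\Lambda\|^2_{\Sigma_t}.
$$
The quadratic $\phi_{t-1}$ has curvature $A_{t-1}$ in $V$ and $B_{t-1}$ in $\Lambda$. By Step 5, its minimizer is $(V_t,\Lambda_t)$.

We show by induction that $\phi_t\ge0$. Fix $(V,\Lambda)$ and put
$$
p=(V-V_t)M_t^{-1/2},\quad q=(\Lambda-\Lambda_t)M_t^{1/2},\quad w=(W_t-V_t)M_t^{-1/2},\quad x=(X_t-V_t)M_t^{-1/2}.
$$
Step 2 gives $(U_t-\Lambda_t)M_t^{1/2}=w$. Step 3 gives $X_t+Y_tM_t=V_t+\Lambda_tM_t$, so $(Y_t-\Lambda_t)M_t^{1/2}=-x$. In $\psi_t$, drop the term containing $\mu_t$ and use $\frac12\|\Lambda\|_{\Sigma_t}^2\ge\langle X_t,\Lambda\rangle-\frac12\langle X_t,Y_t\rangle$. This gives
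$$
\begin{aligned}
\psi_t(V,\Lambda)&\ge\langle V-W_t,\Lambda-U_t\rangle-\langle V-X_t,\Lambda-Y_t\rangle\\
&=\|w\|_F^2-\langle w,p+q\rangle+\|x\|_F^2-\langle x,p-q\rangle\\
&\ge-\tfrac14\|p+q\|_F^2-\tfrac14\|p-q\|_F^2=-\tfrac12\big(\|p\|_F^2+\|q\|_F^2\big).
\end{aligned}
$$
On the other hand, Step 1 gives
$$
\phi_{t-1}(V,\Lambda)\ge\min\phi_{t-1}+\tfrac{\alpha_t}2\big(\|p\|_F^2+\|q\|_F^2\big).
$$
Hence $\phi_t\ge\min\phi_{t-1}\ge0$.

Now take $V=W^*$, and choose $\Lambda$ with $\|\Lambda\|_*^2=\langle\bar W,\Lambda\rangle=\|\bar W\|_{\rm cl}^2$. The optimality condition in Step 2 is $-U_t\in\partial\ell(W_t)$, so $\langle U_t,W_t-W^*\rangle\le\ell(W^*)-\ell(W_t)$. By Lemma 3.1 and (3),
$$
\psi_t(W^*,\Lambda)\le J^*-\ell(W_t)-\langle W_t,\Lambda\rangle+\tfrac12\|\Lambda\|_*^2+\tfrac72\kappa\mu_tR^2 .
$$
By (4) and $\ell\ge0$,
$$
\phi_0(W^*,\Lambda)\le\tfrac{\sqrt\kappa}2\big(\|W^*\|_{\rm cl}^2+\|\Lambda\|_*^2\big)\le\sqrt\kappa\,(J^*+\bar J). \tag{12}
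$$
Summing, we obtain
$$
0\le\phi_T(W^*,\Lambda)\le\sqrt\kappa\,(J^*+\bar J)+\omega(J^*-\bar J)+\tfrac72\kappa R^2\sum_t\alpha_t\mu_t,
$$
which is (11). ∎

Without the barrier we recover the usual rate of splitting methods.

**Corollary 4.1.** *Take $\mu_t=0$, $M_t=\kappa^{-1/2}I$ and $T=\lceil3\sqrt\kappa/\varepsilon\rceil$. Then $\bar J\le(1+\varepsilon)J^*$.*

**Proof.** Here $\alpha_t=1$ and $A_t=A_0$, so this choice of $M_t$ satisfies Step 1. Apply (11) with $\omega=T$. ∎

**Proof of the upper bound in Theorem 2.1.** First apply Corollary 4.1 with $\varepsilon=1$. If $\bar J=0$ we are done. Otherwise put $R^2=2\bar J$, so that $\|W^*\|_{\rm cl}^2\le R^2\le4J^*$.

Run Algorithm 1 again, with $\mu_t=4/t^2$ and $T=\lceil20\sqrt{\kappa/\varepsilon}\,\rceil$. Then $\alpha_t=t(t+1)/2$, and
$$
\sum_t\alpha_t\mu_t\le4T,\qquad \omega-\sqrt\kappa=\tfrac16T(T+1)(T+2)-\sqrt\kappa\ge\tfrac16T^3 .
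$$
By (11),
$$
\bar J-J^*\le\frac{6(2\sqrt\kappa+56\kappa T)}{T^3}J^*\le\frac{348\,\kappa}{T^2}J^*\le\varepsilon J^* .
$$
The two runs use $\lceil3\sqrt\kappa\rceil+T\le25\sqrt{\kappa/\varepsilon}$ ridge regressions. ∎

### 4.1 Other $\Theta$-Norms

The method is not confined to the box.

**Corollary 4.2.** *Replace $\mathcal S$ in (2) by any compact convex set of positive semidefinite $m\times m$ matrices which contains a positive definite one. Then $N(\varepsilon)\le25\sqrt{m/\varepsilon}$.*

**Proof.** The first formula in (3) still holds, so it suffices to verify (7) and (12) with $\kappa=m$. For positive definite $\Sigma,\Sigma'$ we have
$$
\|V\|^2_{\Sigma^{-1}}\le\operatorname{tr}(\Sigma^{-1}\Sigma')\,\|V\|^2_{\Sigma'^{-1}}. \tag{13}
$$
Take $\nu=\mu R^2$. The three terms on the right of (10) are nonnegative, so (13) gives $\nu\|V\|^2_{\Sigma^{-1}}\le D'\|V\|^2_{\Sigma'^{-1}}$. Passing to the infimum over $\Sigma'$ yields $\mu\|V\|^2_{\Sigma^{-1}}\le D$, and hence (7).

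Take $B_0=\sqrt m\,\Sigma_0$, where $\Sigma_0$ maximizes the determinant over $\mathcal S$. Its optimality condition is $\operatorname{tr}(\Sigma_0^{-1}\Sigma')\le m$ for all $\Sigma'\in\mathcal S$. Then (12) follows from (13) and (3). ∎

**Remark 4.1.** The upper bound of Theorem 2.1 also covers the vector box and $k$-support norms on $\mathbb R^m$, with diagonal covariances. Identify vectors with diagonal matrices and let $\ell$ be infinite elsewhere. For diagonal $C$ and $M$, problem (6) is invariant under conjugation by sign matrices, so it has a diagonal solution. All iterates then remain diagonal.

## 5 Lower Bounds

In this section, we prove (5) with a resisting oracle, in the sense of Nemirovski and Yudin (1983). Lower bounds for proximal oracles in a fixed norm were given by Woodworth and Srebro (2016) and Adil et al. (2024). In our setting the algorithm chooses a new norm for each query.

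We allow the algorithm two further kinds of query. It may evaluate $\ell$ and $\nabla\ell$. It may also use a feature covariance, that is, the penalty $\frac12\|(W-Z)^\top\|^2_{M^{-1}}$ with $M$ of size $d\times d$.

**Theorem 5.1.** *Let $0<\varepsilon\le1$, $\kappa\ge4$ and $d\ge n=\lfloor k\kappa\rfloor$. Let $r$ and $T$ be positive integers with*
$$
2k\le r\le n/2,\qquad T\le10^{-5}\min\Big\{\sqrt{n/(r\varepsilon)},\ rn\Big\}.
$$
*For every deterministic algorithm making fewer than $T$ queries, there is a least squares loss on which its output satisfies $J(\hat W)>(1+\varepsilon)J^*$.*

To deduce (5), take for $r$ the integer in $[2k,n/2]$ closest to $(n\varepsilon)^{-1/3}$, and note that at least one query is always needed.

### 5.1 Answering the Queries

We use losses of the form
$$
\ell_{\mathcal A}(W)=\frac1{2\eta}\min_{W'\in\mathcal A}\|W-W'\|_F^2,\qquad \eta=\frac{\varepsilon}{3\kappa}, \tag{14}
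$$
where $\mathcal A$ is an affine subspace. In a ridge regression for this loss, minimizing first over $W$ leaves the problem
$$
\min_{W'\in\mathcal A}\ \tfrac12\|W'-Z\|^2_{(M+\eta I)^{-1}} .
$$
Its solution, with $M$ and $Z$, determines $W$ and $\ell_{\mathcal A}(W)$. The same holds for feature covariances, and the case $M=0$ gives the value and gradient of the loss at $Z$.

It therefore suffices to answer *projection queries*. Such a query consists of a point $Z$ and an operator $\mathcal M$, which is right or left multiplication by a positive definite matrix. Its answer is the point $W\in\mathcal A$ for which $U=\mathcal M^{-1}(W-Z)$ is orthogonal to $\mathcal A-\mathcal A$.

Fix a matrix $W_0$ and numbers $\rho,\gamma>0$. After answers $(W_i,U_i)$, $1\le i\le t$, let $\mathcal P=\operatorname{span}\{W_i-W_0\}$ and $\mathcal Q=\operatorname{span}\{U_i\}$. We call a pair $(X,Y)$ *admissible* if
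$$
\mathcal P\perp\mathcal Q,\qquad W_0-X\perp\mathcal Q,\qquad Y\perp\mathcal P,\qquad \langle X,Y\rangle=\rho,\qquad \langle W_0,Y\rangle=\rho+\gamma. \tag{15}
$$
In that case all answers so far are correct for both of the subspaces
$$
\mathcal A_1=W_0+\mathcal P,\qquad \mathcal A_0=\mathcal A_1+\mathbb R(W_0-X).
$$
Moreover $X\in\mathcal A_0$, while $\langle W,Y\rangle=\rho+\gamma$ for all $W\in\mathcal A_1$. The next lemma shows how far $X$ and $Y$ have to move in order to survive one more query.

**Lemma 5.1.** *Let $(X,Y)$ be admissible after $t$ answers, with $dm\ge2t+3$, and let $(\mathcal M,Z)$ be the next query. There is a subspace $\mathcal N$ of codimension at most $4t+8$ with the following property. If $g,f\in\mathcal N$ satisfy*
$$
\langle g,f\rangle=0,\qquad \|\mathcal M^{-1/2}g\|_F\,\|\mathcal M^{1/2}f\|_F\ge2\gamma, \tag{16}
$$
*then the query can be answered so that $(X+g,Y+f)$ is admissible.*

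**Proof.** Apply $\mathcal M^{-1/2}$ to $X$, $Z$, $g$ and all $W_i$, including $W_0$. Apply $\mathcal M^{1/2}$ to $Y$, $f$ and all $U_i$. This preserves (15) and $\langle g,f\rangle$, and it turns $\mathcal M$ into the identity.

In the new coordinates, let $\mathcal V$ be the span of $\mathcal P,\mathcal Q,W_0,X,Y$ and $Z$. It has dimension at most $2t+4$. Let $\mathcal N$ consist of the matrices whose images under both $\mathcal M^{1/2}$ and $\mathcal M^{-1/2}$ are orthogonal to $\mathcal V$. Then $g,f\perp\mathcal V$ in the new coordinates.

Let $\mathcal K=(\mathcal P+\mathcal Q)^\perp$, and decompose $Z-W_0=z_{\mathcal P}+z_{\mathcal Q}+z$ along $\mathcal P\oplus\mathcal Q\oplus\mathcal K$. Let $p$ and $y$ be the components in $\mathcal K$ of $W_0-X$ and $Y$. By (15), $\langle p,y\rangle=\gamma$. Also $g$ and $f$ lie in $\mathcal K$ and are orthogonal to $p$, $y$ and $z$. The Gram matrix of $(p-g,\,y+f)$ minus the Gram matrix of $(p,-y)$ is therefore
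$$
\begin{pmatrix}\|g\|_F^2&2\gamma\\2\gamma&\|f\|_F^2\end{pmatrix}\succeq0 .
$$
Hence the linear functional $s(p-g)+s'(y+f)\mapsto\langle z,sp-s'y\rangle$ is well defined and has norm at most $\|z\|_F$. Represent it by a vector in the span of $p-g$ and $y+f$. Since $\dim\mathcal K\ge3$, we can add an orthogonal vector to obtain $z'\in\mathcal K$ with
$$
\|z'\|_F=\|z\|_F,\qquad \langle z',p-g\rangle=\langle z,p\rangle,\qquad \langle z',y+f\rangle=-\langle z,y\rangle .
$$

Answer with $W=W_0+z_{\mathcal P}+\frac12(z'+z)$, so that $U=-z_{\mathcal Q}+\frac12(z'-z)$. Then $W-W_0\perp\mathcal Q$ and $U\perp\mathcal P$. The three identities above give, in order,
$$
W-W_0\perp U,\qquad W_0-X-g\perp U,\qquad Y+f\perp W-W_0 .
$$
The remaining conditions in (15) persist because $g,f\perp\mathcal V$ and $g\perp f$. ∎

### 5.2 A Random Walk in a Face of the Unit Ball

We now choose the increments so that $\|X\|_{\rm cl}$ does not grow and $\|Y\|_*$ grows very little. The matrix $X$ stays in a face of the ball of the cluster norm, and its leading eigenspace turns towards directions to which the current covariance gives little weight. The matrix $Y$ receives antisymmetric increments, which change its singular values only to second order.

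**Proof of Theorem 5.1.** Append a query which evaluates the loss at the output. We may then assume that there are exactly $T$ queries.

*Initial state.* We regard $n\times n$ matrices as elements of $\mathbb R^{d\times m}$ by padding with zeros, and we partition them into blocks of sizes $r$ and $n-r$. Put
$$
\rho=an+(1-a)k,\qquad \gamma=2\varepsilon\rho,\qquad \delta=\frac r{n-r},\qquad \beta=\frac{(1-a)k}{2r}.
$$
Since $a\le1/\kappa\le1/4$, we have $\rho\le2k$ and $\beta\ge3k/(8r)$. Also $\delta\le1$. Let
$$
\Gamma_0=I_r\oplus0,\qquad X_0=aI_n+\beta(I_r\oplus\delta I_{n-r}),\qquad Y_0=I_n,\qquad W_0=X_0+\tfrac\gamma nI_n .
$$
Then $\operatorname{tr}X_0=\rho$, so $(X_0,Y_0)$ is admissible. Finally, set
$$
\sigma^2=\frac1{100\,Tn},\qquad \tau^2=\frac{\varepsilon}{100\,Tn}.
$$

*One step.* Let $M$ be the matrix of the $t$-th projection query. Let $\mathcal N$ be the subspace from Lemma 5.1, which has codimension at most $8T$.

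Let $\theta$ be a median eigenvalue of the principal submatrix of $M$ on the indices $r+1,\dots,n$. Let $\mathcal E_-$ and $\mathcal E_+$ be spanned by the eigenvectors of this submatrix with eigenvalue at most $\theta$ and at least $\theta$, respectively. Each has dimension at least $n/4$. We define two spaces of matrices.

- $\mathcal D_t$ consists of the matrices $\Delta$ supported on the upper right block, with rows in $\mathcal E_-$, such that $\Gamma_{t-1}^\top\Delta+\Delta^\top\Gamma_{t-1}\in\mathcal N$.
- $\mathcal F_t$ consists of the antisymmetric matrices in $\mathcal N$ supported on the lower right block, with rows in $\mathcal E_+$.

Since $T\le10^{-5}rn$ and $r\le n/2$,
$$
\dim\mathcal D_t\ge\frac{rn}4-8T\ge\frac{rn}5,\qquad \dim\mathcal F_t\ge\frac n8\Big(\frac n4-1\Big)-8T\ge\frac{n^2}{50},
$$
and both dimensions are at least $4000\,T$.

Draw $\Delta_t\in\mathcal D_t$ and $K_t\in\mathcal F_t$ independently from centered isotropic Gaussian distributions, with variances $\sigma^2$ and $\tau^2$ per coordinate. Put $\Gamma_t=\Gamma_{t-1}+\Delta_t$, and let $C_t$ be the expectation of $\Delta_t^\top\Delta_t$ given the past.

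Let $\mathcal B$ be the space of symmetric matrices supported on the lower right block. Let $E_t$ be the orthogonal projection of $\Delta_t^\top\Delta_t-C_t\in\mathcal B$ onto the orthogonal complement of $\mathcal B\cap\mathcal N$ in $\mathcal B$. This complement has dimension at most $8T$. The symmetric matrix
$$
S_t=\Gamma_t^\top\Gamma_t-\Gamma_{t-1}^\top\Gamma_{t-1}-C_t-E_t
=\big(\Gamma_{t-1}^\top\Delta_t+\Delta_t^\top\Gamma_{t-1}\big)+\big(\Delta_t^\top\Delta_t-C_t-E_t\big)
$$
belongs to $\mathcal N$, and its upper right block is that of $\Delta_t$. We set
$$
X_t=X_{t-1}+\beta S_t,\qquad Y_t=Y_{t-1}+K_t .
$$

We say that the step *succeeds* if
$$
\|\Delta_t\|_F^2\ge\frac{\sigma^2rn}{10}=\frac r{10^3\,T},\qquad \|K_t\|_F^2\ge\frac{\tau^2n^2}{100}=\frac{\varepsilon n}{10^4\,T}.
$$
In that case we verify (16) for $g=\beta S_t$ and $f=K_t$. They are orthogonal, because one is symmetric and the other antisymmetric. For the same reason, it does not matter on which side $M$ acts. We have $\|K_t\|_M\ge\sqrt\theta\,\|K_t\|_F$ and
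$$
\|\Delta_t\|_F^2=\langle S_t,\Delta_t\rangle\le\|S_t\|_{M^{-1}}\|\Delta_t\|_M\le\sqrt\theta\,\|S_t\|_{M^{-1}}\|\Delta_t\|_F .
$$
Therefore
$$
\|\beta S_t\|_{M^{-1}}\|K_t\|_M\ge\beta\|\Delta_t\|_F\|K_t\|_F\ge\frac{k}{10^4\,T}\sqrt{\frac{\varepsilon n}r}\ge10\,\varepsilon k\ge2\gamma. \tag{17}
$$
We answer the query by Lemma 5.1, and $(X_t,Y_t)$ is admissible. If a step fails, we stop and take all later subspaces and increments to be zero.

*A good outcome exists.* By Lemma A.1(i), some step fails with probability at most $2Te^{-250T}<0.01$.

Put $K=\sum_tK_t$. By Lemma A.1(ii),
$$
\mathbb E\Big\|\sum_t\Delta_t\Big\|_{\rm op}\le\frac15,\qquad \mathbb E\|K\|_{\rm op}\le\frac{\sqrt\varepsilon}5 .
$$

For $B\in\mathcal B$ with $\|B\|_F=1$, the map $\Delta\mapsto\Delta B$ on the upper right block is symmetric and has Hilbert–Schmidt norm $\sqrt r$. Compressing it to $\mathcal D_t$ does not increase this norm. Hence the Gaussian quadratic form $\langle B,\Delta_t^\top\Delta_t\rangle$ has conditional variance at most $2\sigma^4r$. The $E_t$ are martingale differences, so
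$$
\mathbb E\Big\|\sum_tE_t\Big\|_F^2\le T\cdot8T\cdot2\sigma^4r\le0.0016\,\delta^2 .
$$

By Markov's inequality, with probability at least $1-0.01-0.2-0.2-0.01>0$, all steps succeed and
$$
\Big\|\sum_t\Delta_t\Big\|_{\rm op}\le1,\qquad \|K\|_{\rm op}^2\le\varepsilon,\qquad \Big\|\sum_tE_t\Big\|_F\le\frac\delta2 .
$$
Fix such an outcome.

*The norms of $X_T$ and $Y_T$.* Summing the increments gives
$$
\frac{X_T-aI_n}\beta=\Gamma_T^\top\Gamma_T+\Big[(0\oplus\delta I_{n-r})-\sum_tC_t-\sum_tE_t\Big].
$$
The first term lies between $0$ and $2I_n$. The bracket is supported on the lower right block. There $0\preceq C_t\preceq\sigma^2rI$, and $T\sigma^2r\le\delta/100$, so the bracket lies between $0$ and $\frac32I_n$. As $4\beta\le1-a$, we obtain $aI_n\preceq X_T\preceq I_n$.

Since $X_T$ is symmetric and $Y_T=I_n+K$, admissibility gives $\operatorname{tr}X_T=\langle X_T,Y_T\rangle=\rho$. Thus $\Sigma=X_T\oplus aI_{m-n}$ belongs to $\mathcal S$, and $X_T=Y_0\Sigma$. For every $U$ we have $\langle X_T,U\rangle\le\|Y_0\|_\Sigma\|U\|_\Sigma\le\sqrt\rho\,\|U\|_*$.

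Furthermore, $Y_T^\top Y_T=I_n+K^\top K\preceq(1+\varepsilon)I_n$, and $\|I_n\|_*^2=\rho$ by (3). We conclude that
$$
\|X_T\|_{\rm cl}^2\le\rho,\qquad \|Y_T\|_*^2\le(1+\varepsilon)\rho. \tag{18}
$$

*The two losses.* Let $J_0$ and $J_1$ be the objectives given by (14) for $\mathcal A_0$ and $\mathcal A_1$. Since $X_T\in\mathcal A_0$, we have $J_0^*\le\rho/2$. Every $W'\in\mathcal A_1$ satisfies
$$
\|W'\|_{\rm cl}^2\ge\frac{(\rho+\gamma)^2}{\|Y_T\|_*^2}\ge(1+2\varepsilon)\rho .
$$
Let $W'$ be the point of $\mathcal A_1$ nearest to $\hat W$. By (4) and the Cauchy–Schwarz inequality,
$$
\|W'\|_{\rm cl}^2\le\big(\|\hat W\|_{\rm cl}+\sqrt\kappa\,\|\hat W-W'\|_F\big)^2\le2(1+\kappa\eta)J_1(\hat W).
$$
The two losses give the same answers to all queries, including the appended one. They therefore lead to the same output $\hat W$, and
$$
J_0(\hat W)=J_1(\hat W)\ge\frac{1+2\varepsilon}{1+\varepsilon/3}\cdot\frac\rho2>(1+\varepsilon)J_0^* .\qquad∎
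$$

### 5.3 Scalar Covariances

In the proof above, both increments use the same columns, so that the covariance cannot favor one over the other. Against scalar covariances this is unnecessary, and $Y$ can move much further.

**Proposition 5.1.** *Let $a=0$ and $d\ge m\ge8k$. A deterministic algorithm which uses only loss values, gradients and scalar covariances needs $\Omega(\min\{\sqrt{m/k}/\varepsilon,\ km\})$ queries.*

**Proof.** Repeat the proof of Theorem 5.1 with $n=\lfloor m/2\rfloor$, $r=2k$ and
$$
T\le10^{-5}\min\big\{\sqrt{n/r}/\varepsilon,\ rn\big\}.
$$
We make two changes. Let $\mathcal F_t$ consist of the antisymmetric matrices in $\mathcal N$ supported on the rows and columns $n+1,\dots,2n$, and let $\tau^2=1/(100\,Tn)$.

Since $M=\theta I$, we still have $\|K_t\|_M=\sqrt\theta\,\|K_t\|_F$. The product in (17) is now at least $k\sqrt{n/r}/(10^4T)\ge10\,\varepsilon k$. In a good outcome $\|K\|_{\rm op}\le1$. As $K$ and $I_n$ occupy different diagonal blocks, $\|Y_T\|_*^2=k=\rho$. Thus (18) holds, and the rest of the proof is unchanged. ∎

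## 6 Conclusion

We determined, over a range of accuracies, the number of ridge regressions needed for regularization with the cluster and spectral $k$-support norms. A log-determinant barrier on the covariance, together with separate averaging of the covariances and their inverses, gives the optimal rate $\kappa/T^2$ for every nonnegative convex loss. The lower bound shows that the dimensional savings known for the $\ell_1$-norm cannot be obtained from the one-sided formula (2).

Several questions remain open.

- For $m^{-4}<\varepsilon<1/(mk^3)$, our lower bound for the spectral $k$-support norm is $(m^2/\varepsilon)^{1/3}$, and we have no matching algorithm.
- The lower bounds concern deterministic algorithms, and the hard losses couple the tasks. Randomized algorithms, and losses which are sums over tasks, may allow smaller counts.
- We have counted only ridge regressions and have not tested the method numerically. An efficient implementation would need a fast approximate solver for (6).

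## A Appendix

Here we prove the two auxiliary results used above.

**Lemma A.1.** *(i) A chi-square variable with $q$ degrees of freedom is at most $q/2$ with probability at most $e^{-q/16}$.*

*(ii) Let $Z_1,\dots,Z_T$ be random $n\times n$ matrices adapted to a filtration. Suppose that, given the past, $Z_t$ is a centered isotropic Gaussian with variance $\sigma^2$ per coordinate on a subspace determined by the past. Then $\mathbb E\|\sum_tZ_t\|_{\rm op}\le2\sigma\sqrt{Tn}$.*

**Proof.** Part (i) is the case $x=q/16$ of the bound $\mathbb P(\chi_q^2\le q-2\sqrt{qx})\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1).

For (ii), let $\Xi_1,\dots,\Xi_T$ have independent $N(0,\sigma^2)$ entries, independent of everything else. Let $Z_t'$ be the projection of $\Xi_t$ onto the orthogonal complement of the $t$-th subspace. Given the past, $Z_t+Z_t'$ has independent $N(0,\sigma^2)$ entries. Hence $\sum_t(Z_t+Z_t')$ has independent $N(0,T\sigma^2)$ entries, and its expected operator norm is at most $2\sigma\sqrt{Tn}$ (Davidson and Szarek, 2001, Theorem II.13). Its conditional expectation given the original filtration is $\sum_tZ_t$, so the claim follows from Jensen's inequality. ∎

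**Lemma A.2.** *$N(\varepsilon)=O(m^2\log(2\kappa/\varepsilon))$.*

**Proof.** Let $h(\Sigma)$ be the optimal value of the ridge regression with covariance $\Sigma$ and center $0$. Let $W$ be its solution and $U=W\Sigma^{-1}$. For every $\Sigma'\succ0$,
$$
h(\Sigma')\ge\min_{W'}\{\ell(W')+\langle U,W'\rangle\}-\tfrac12\|U\|_{\Sigma'}^2,
$$
with equality at $\Sigma'=\Sigma$. So $h$ is convex, and one ridge regression gives its value and a subgradient. Also $J(W)\le h(\Sigma)$ when $\Sigma\in\mathcal S$.

On the set $(1-\frac\varepsilon4)\mathcal S+\frac{\varepsilon c}{4m}I\subseteq\mathcal S$ we have $0\le h\le4\kappa J^*/\varepsilon$, and the minimum of $h$ is at most $J^*/(1-\varepsilon/4)\le(1+\varepsilon/3)J^*$. The center of gravity method minimizes a convex function with values in $[-L,L]$, on a convex body of dimension $q$, to within $2L(1-1/e)^{t/q}$ in $t$ queries (Bubeck, 2015, Theorem 2.1). Here $q<m^2$, and the claim follows. ∎
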